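# Spurious convergence of fictitious play in stochastic differential games with expanding best responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convergence of the fictitious-play FBSDE iterates means that a Nash equilibrium has been found, and show that it does not. We consider games with smooth bounded data, uniformly elliptic uncontrolled noise, and joint actions in a torus whose dimension is at most that of the state. If the pointwise best-response map is expanding on the relevant range of gradients, then the iterates converge for a residual set of $C^1$ initial policies. The convergence is geometric under a uniform transversality and Hölder condition. The limit solves an HJB system in which the Hamiltonians are averaged against an invariant density, and every player's regret stays bounded away from zero. For circle-valued actions, we construct open sets of games with a unique Markov equilibrium whose value and fictitious-play limit approximate any two smooth functions with the same terminal data.

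## 1 Introduction

Markov equilibria of a finite-player stochastic differential game are described by a system of Hamilton–Jacobi–Bellman (HJB) equations, or by the corresponding forward-backward stochastic differential equation (FBSDE). Fictitious play replaces this system by a sequence of control problems. In this literature the term means that, in each round, all players respond optimally to the policies of the preceding round.

Han, Hu and Long [4] proved convergence for short horizons, using a decoupled forward equation. Höfer, Laurière, Soner and Yan [6] treated symmetric finite-state games. Andersson, Andersson and Ljung [1] obtained geometric convergence of the fully coupled iterates $(X^{i,m},Y^{i,m},Z^{i,m})$, given uniform bounds on the iterates or a smallness condition in place of some of these bounds. They also assume that the map $\kappa$ which minimizes the players' Hamiltonians is a contraction in the opponents' actions. For the related method of policy iteration in linear-quadratic games, Handwerker et al. [5] showed that an equilibrium can be repelling.

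The main theorem of [1] measures the error in $(X,Y,Z)$, while the contraction is used to control a separate policy mismatch. This suggests a question. *Without the contraction, can the FBSDE iterates still converge, and if so, to what?*

We answer it when $\kappa$ is an expanding map of a torus, for smooth bounded data, uniformly elliptic noise, and a state dimension at least that of the torus. Such action sets arise when players choose headings. For a generic initial policy, the policies develop ever finer spatial oscillations, which the diffusion averages out. The FBSDE iterates then converge, in the norms of [1], to the solution of an *averaged Nash system* (Theorem 3.1). In this system, the fixed point of $\kappa$ is replaced by its invariant density.

The limit can be unrelated to the equilibrium. For circle-valued actions and any smooth dynamics, the two can be prescribed independently to any accuracy, apart from their common terminal value. This persists under small perturbations of the drift and the costs (Theorem 4.1). To our knowledge, neither the averaged system nor this robust failure has been identified before.

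Several ingredients have precedents.

- Chaotic best responses in static games go back to Rand [9]. Bielawski et al. [2] use invariant measures to compute time averages of chaotic learning. Here the iterates themselves converge.
- Sharkovsky and Romanenko [11] observed that pointwise iteration of a chaotic map turns a smooth profile into an effectively random one.
- Our transversality series is a matrix version of the one used to compare parameter and phase derivatives in one-dimensional dynamics; see Schnellmann [10].
- Maquera, Pereira and Tanzi [7] prove stability for spatially dependent densities of expanding maps under small coupling.

Our iteration carries a single action at each point, rather than a density. Moreover, the maps being iterated depend on the unknown value gradients. We show that the derivatives of these gradients grow at most linearly in the number of rounds, which expansion overcomes. A change of variables then replaces the deterministic initial policy by a random one. Finally, a time-weighted norm, as in [1], closes the estimate without a further smallness condition.

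Section 2 describes the setting, Section 3 contains the convergence analysis, and Section 4 constructs games with a prescribed limit. The appendices prove the auxiliary estimates.

## 2 General setting and preliminaries

### 2.1 Function spaces and parabolic estimates

Let $Q_T=[0,T]\times\mathbb R^n$, and let $D$ denote differentiation in $x$. A function is *smooth* if it is bounded together with all its derivatives. We write $\|u\|_0$ for the supremum norm and $[u]_\gamma$ for the Hölder seminorm in $x$, taken uniformly in $t$. Set

$$
\|u\|_1=\|u\|_0+\|Du\|_0,\qquad \|u\|_{k,\beta}=\|e^{-\beta(T-t)}u\|_k,\qquad \|u\|_{\rm w}=\sup_{t,Q}\Big|\int_Q u(t,x)\,dx\Big|.
$$

Here and below, $Q$ ranges over axis-parallel cubes of side at most one. For processes, $\|X\|_{\mathbb S^2}^2=\mathbb E\sup_t|X_t|^2$ and $\|Z\|_{\mathbb H^2}^2=\mathbb E\int_0^T|Z_t|^2dt$.

Fix a smooth $\Sigma:Q_T\to\mathbb R^{n\times n}$ with $\Sigma\Sigma^\top$ uniformly positive definite. Let $\mathcal L=\frac12\mathrm{Tr}(\Sigma\Sigma^\top D^2)$, let $\Gamma$ be its transition density, and define

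$$
\mathcal R\varphi(t,x)=\int_t^T\!\!\int\Gamma(t,x;s,y)\varphi(s,y)\,dy\,ds.
$$

**Lemma 2.1.** *Let $\varphi$ be bounded and continuous.*

*(a) For $\beta\ge1$, we have $\|\mathcal R\varphi\|_{1,\beta}\le C\beta^{-1/2}\|\varphi\|_{0,\beta}$. Also, $[D\mathcal R\varphi]_{1/2}\le C\|\varphi\|_0$.*

*(b) If $\|\varphi\|_0\le1$ and $[\varphi]_{1/2}\le M$ with $M\ge2$, then $(\partial_t+\mathcal L)\mathcal R\varphi=-\varphi$ classically, and*
$$
\|D^2\mathcal R\varphi\|_0\le C\log M,\qquad [D^2\mathcal R\varphi]_{1/4}\le CM.
$$

*(c) If $\|\varphi\|_0\le1$, then $\|\mathcal R\varphi\|_1\le C\|\varphi\|_{\rm w}^{1/(2n+2)}$.*

The proof is in Appendix A. Let $\varphi$ be bounded and continuous with $[\varphi]_{1/2}<\infty$, and let $dX=B_t\,dt+\Sigma(t,X)\,dW$ with $B$ bounded. Applying Itô's formula to $\mathcal R\varphi$, as in Zvonkin's method [12], and then Doob's inequality gives

$$
\mathbb E\sup_{t\ge t_0}\Big|\int_{t_0}^t\varphi(s,X_s)\,ds\Big|^2\le C\|\mathcal R\varphi\|_1^2. \tag{1}
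$$

The constant depends on $B$ only through its bound.

### 2.2 The game and its HJB equations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Player $i\in\{1,\dots,N\}$ has action set $A^i=\mathbb T^{d_i}$. The joint action set $A=\mathbb T^d$ carries its normalized Haar measure $da$. We write $[a^i,a^{-i}]$ for the joint action with the indicated components.

A policy $\alpha:Q_T\to A$ is *admissible* if it is continuous and uniformly Lipschitz in $x$. For smooth $b,f^i,g^i$, the state and costs are

$$
dX_s=b(s,X_s,\alpha(s,X_s))\,ds+\Sigma(s,X_s)\,dW_s,\qquad X_t=x,
$$
$$
J^i(t,x,\alpha)=\mathbb E\Big[\int_t^Tf^i(s,X_s,\alpha(s,X_s))\,ds+g^i(X_T)\Big].
$$

A *Nash equilibrium* is an admissible policy from which no player gains by an admissible unilateral deviation, from any $(t,x)$. Define

$$
h^i(t,x,p,a)=\langle b(t,x,a),p\rangle+f^i(t,x,a),\qquad H^i(t,x,p,a)=\min_{\tilde a\in A^i}h^i(t,x,p,[\tilde a,a^{-i}]).
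$$

The HJB equation of player $i$ against $\alpha$ is

$$
(\partial_t+\mathcal L)u+H^i(t,x,Du,\alpha)=0,\qquad u(T)=g^i. \tag{2}
$$

Solutions are always classical with $\|u\|_1<\infty$. Equation (2) is equivalent to $u=g^i+\mathcal R(\mathcal Lg^i+H^i)$. By Lemma 2.1(a), this is a contraction in $\|\cdot\|_{1,\beta}$ for large $\beta$. Parts (a) and (b) show that its unique solution is classical, with $D^2u$ bounded. Itô's formula gives

$$
J^i(t,x,\alpha)-u(t,x)=\mathbb E\int_t^T(h^i-H^i)\big(s,X_s,Du(s,X_s),\alpha(s,X_s)\big)\,ds. \tag{3}
$$

Put $h_0=\max_i\sup|H^i(t,x,0,a)|$. Lemma 2.1(a) provides a constant $R$ such that

$$
|(\partial_t+\mathcal L)u|\le\|b\|_0|Du|+h_0,\quad u(T)=g^i\qquad\Longrightarrow\qquad\|Du\|_0\le R. \tag{4}
$$

It depends only on $T$, $\Sigma$, and bounds for $\|b\|_0$, $h_0$ and $\|g\|_{C^2}$. Only the following parameters are therefore relevant:

$$
\Xi=\{\xi=(t,x,p^1,\dots,p^N):\ (t,x)\in Q_T,\ |p^i|\le R\}.
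$$

Suppose $\mathcal H^i:\Xi\to\mathbb R$ are Lipschitz and satisfy $|\mathcal H^i|\le\|b\|_0|p^i|+h_0$. Then the system

$$
(\partial_t+\mathcal L)u^i+\mathcal H^i(t,x,Du)=0,\qquad u^i(T)=g^i,\qquad 1\le i\le N, \tag{5}
$$

has a unique solution with $\|Du^i\|_0\le R$, and $D^2u$ is bounded. To see this, extend $\mathcal H^i$ by projecting each $p^j$ onto the ball of radius $R$, apply the same contraction argument, and use (4).

### 2.3 An explicit example

**Example 2.1.** Let $N=n=2$, $A^i=\mathbb T$, $\Sigma=I$, $b=0$ and $g=0$. With $\theta=a+x$, set

$$
f^1=1-\cos(\theta_1-2\theta_2)+\cos\theta_2,\qquad f^2=1-\cos(\theta_2-\theta_1)+\cos\theta_1.
$$

Best response acts by $(\theta_1,\theta_2)\mapsto(2\theta_2,\theta_1)$. The unique equilibrium is $\theta=0$, with value $T-t$ for both players. Starting from the zero policy, the values in round $m$ have the form

$$
2k^{-2}\big(1-e^{-k^2(T-t)/2}\big)\cos(kx_l),\qquad l\in\{1,2\},\quad k\ge2^{\lfloor(m-1)/2\rfloor}.
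$$

They and their gradients converge geometrically to zero, and their Hessians are uniformly bounded.

This computation depends on exact linearity and on the absence of a controlled drift. We now show that neither is needed.

## 3 Fictitious play and its limit

### 3.1 Assumptions

**Assumption (E).**

1. For $|p|\le R$, the function $a^i\mapsto h^i(t,x,p,[a^i,a^{-i}])$ has a unique minimizer $\kappa^i(t,x,p,a^{-i})$. Its Hessian there is positive definite, uniformly in all arguments.
2. For some norm on $\mathbb R^d$ and some $\lambda>1$, the maps $\kappa_\xi(a)=(\kappa^i(t,x,p^i,a^{-i}))_{i}$ satisfy $|D_a\kappa_\xi(a)v|\ge\lambda|v|$ for all $\xi\in\Xi$, $a\in A$ and $v\in\mathbb R^d$.
3. We have $d\le n$.

We assume (E) throughout this section and use this norm on $\mathbb R^d$. Write $x'=(x_1,\dots,x_d)$, and $D'$ for differentiation in $x'$.

By compactness of $A^i$ and the implicit function theorem, $\kappa$ has bounded derivatives of every positive order. Lift it to a family $F_\xi:\mathbb R^d\to\mathbb R^d$. By Hadamard's inverse function theorem, $F_\xi$ is a diffeomorphism. Its inverse $G_\xi$ satisfies $|D_aG_\xi|\le\lambda^{-1}$ and has bounded derivatives of every positive order in $(\xi,a)$. We identify policies with their lifts.

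Initial policies are taken from the space $\mathbb A_1$ of admissible policies for which $D\alpha$ exists and is bounded and uniformly continuous. It is complete under the metric $\sup\mathrm{dist}(\alpha,\tilde\alpha)+\|D\alpha-D\tilde\alpha\|_0$.

Given $\alpha^{m-1}$, let $V^{i,m}$ solve (2) against $\alpha^{m-1}$, and set

$$
\xi_m(t,x)=(t,x,DV^m(t,x)),\qquad \alpha^m=F_{\xi_m}(\alpha^{m-1}). \tag{6}
$$

By (3), $\alpha^{i,m}$ is a best response to $\alpha^{m-1}$, with value $V^{i,m}$. Let $X^{i,m}$ be the state under $[\alpha^{i,m},\alpha^{-i,m-1}]$, started from a fixed $(0,x_0)$, and put

$$
Y^{i,m}_t=V^{i,m}(t,X^{i,m}_t),\qquad Z^{i,m}_t=(\Sigma^\top DV^{i,m})(t,X^{i,m}_t).
$$

These are the fictitious-play FBSDE iterates of [1], where $\alpha^0=0$.

### 3.2 The averaged Nash system

Let $P_\xi$ be the transfer operator of $\kappa_\xi$, which maps a density on $A$ to the density of its image measure. Set $\Delta_0=\sup_\xi\mathrm{Lip}_a(\log|\det D_aG_\xi|)$. The following facts about expanding maps are standard. Appendix B proves them with the uniformity we need.

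**Lemma 3.1.** *There are $C<\infty$ and $q\in(\lambda^{-1},1)$ such that the following hold for all $\xi,\xi_1,\dots,\xi_m\in\Xi$.*

*(a) If $\int u\,da=0$, then $\|P_{\xi_m}\cdots P_{\xi_1}u\|_0\le Cq^m\,\mathrm{Lip}(u)$.*

*(b) The map $\kappa_\xi$ has a unique invariant probability density $\rho_\xi$, and $\mathrm{Lip}(\log\rho_\xi)\le\Delta_0\lambda/(\lambda-1)$.*

*(c) We have*
$$
\|P_{\xi_m}\cdots P_{\xi_1}1-\rho_\xi\|_0\le Cq^m+C\sum_{k=1}^mq^{m-k}|\xi_k-\xi|.
$$
*In particular, $\xi\mapsto\rho_\xi$ is Lipschitz in the supremum norm.*

The *averaged Nash system* is (5) with Hamiltonians

$$
\bar H^i(\xi)=\int_AH^i(t,x,p^i,a)\,\rho_\xi(a)\,da. \tag{7}
$$

These are Lipschitz, so the system has a unique solution $\bar V$. The usual Nash system would have a point mass at a fixed point of $\kappa_\xi$ in place of $\rho_\xi\,da$.

Write $\bar\rho(t,x,\cdot)=\rho_{(t,x,D\bar V(t,x))}$, and define

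$$
\psi^i(t,x,a)=b\big(t,x,[\kappa^i(t,x,D\bar V^i,a^{-i}),a^{-i}]\big),\qquad \bar b^i=\int_A\psi^i\bar\rho\,da.
$$

The drift $\bar b^i$ is Lipschitz in $x$. Let $\bar X^i$ solve $d\bar X^i=\bar b^i\,dt+\Sigma\,dW$ from $x_0$, and set $\bar Y^i_t=\bar V^i(t,\bar X^i_t)$ and $\bar Z^i_t=(\Sigma^\top D\bar V^i)(t,\bar X^i_t)$.

### 3.3 Convergence analysis

We first bound the derivatives of the iterates and identify a generic class of initial policies. For this class we prove equidistribution of the policies, and then convergence of the values. The main theorem combines these steps.

#### 3.3.1 Growth of derivatives

Put $M_m=2+\|D\alpha^m\|_0$.

**Lemma 3.2.** *For $m\ge1$,*
$$
[DV^m]_{1/2}\le C,\qquad \|D^2V^m\|_0\le C(m+\log M_0),\qquad [D^2V^m]_{1/4}\le CM_0\Lambda^m.
$$
*The constants $C,\Lambda$ depend only on the dimensions, $T$, $\Sigma$, $\|g\|_{C^3}$, a bound for $H^i$, and Lipschitz bounds for $H^i$ and $\kappa$, all on $\Xi\times A$.*

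*Proof.* The source $\mathcal Lg^i+H^i(\cdot,DV^{i,m},\alpha^{m-1})$ is uniformly bounded, so Lemma 2.1(a) gives the first estimate. The source then has $\frac12$-Hölder seminorm at most $CM_{m-1}$. By Lemma 2.1(b),

$$
\|D^2V^m\|_0\le C\log M_{m-1},\qquad [D^2V^m]_{1/4}\le CM_{m-1}.
$$

Differentiating (6) gives $M_m\le C(M_{m-1}+\log M_{m-1})\le\Lambda M_{m-1}$. Hence $M_m\le\Lambda^mM_0$. ∎

Fix $t$ and omit it from the notation; all estimates are uniform in $t$. Write $F_k(x,a)=F_{\xi_k(x)}(a)$ and $G_k(x,a)=G_{\xi_k(x)}(a)$. These maps are determined by the run started from $\alpha^0$, and we keep them fixed when applying them to other points.

For $a_0\in\mathbb R^d$, let $a_k=F_k(x,a_{k-1})$, and define the $d\times d$ matrices

$$
\tau_k(x,a_0)=D_aG_1(x,a_1)\cdots D_aG_{k-1}(x,a_{k-1})\,(D'G_k)(x,a_k),\qquad E_m=\sum_{k=1}^m\tau_k.
$$

By the chain rule, the backward composition $\Psi_m(x,\cdot)=G_1(x,\cdot)\circ\cdots\circ G_m(x,\cdot)$ satisfies

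$$
D'\Psi_m(x,a)=E_m(x,\Psi_m(x,a)). \tag{8}
$$

**Lemma 3.3.** *We have $|E_m|\le C\log M_0$, with $C$ depending only on the game. The $E_m$ converge to a limit $E$. With constants that also depend on $M_0$, we have $|E-E_m|\le Cq^m$, and the $E_m$ are Hölder continuous in $(x,a_0)$, uniformly in $m$.*

*Proof.* Lemma 3.2 gives $|\tau_k|\le C\lambda^{-k}(k+\log M_0)$, which proves the bound and the convergence.

The map $(x,a_0)\mapsto a_k$ has a Lipschitz constant that grows at most exponentially in $k$. Together with Lemma 3.2, this bounds the $\frac14$-Hölder seminorm of $\tau_k$ in $(x,a_0)$ by $C\Lambda_1^k$ for some $\Lambda_1$. By interpolation, its $\frac\gamma4$-Hölder seminorm is at most $C(k\lambda^{-k})^{1-\gamma}\Lambda_1^{\gamma k}$. This is summable for small $\gamma>0$. ∎

#### 3.3.2 Transversal initial policies

Some condition on $\alpha^0$ is necessary, because an equilibrium policy is fixed by the iteration. Define

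$$
\Theta(t,x)=D'\alpha^0(t,x)-E(t,x,\alpha^0(t,x)),\qquad \nu(\delta)=\sup_{t,Q}\big|\{x\in Q:|\det\Theta(t,x)|\le\delta\}\big|.
$$

We call $\alpha^0$ *transversal* if $\nu(\delta)\to0$ as $\delta\downarrow0$. We call it *strongly transversal* if $\inf|\det\Theta|>0$ and $[D\alpha^0]_\gamma<\infty$ for some $\gamma>0$. For example, $\alpha^0=\mu x'$ has $\Theta=\mu I+O(\log\mu)$ and is strongly transversal for large $\mu$.

**Proposition 3.1.** *The transversal policies form a dense $G_\delta$ subset of $\mathbb A_1$.*

*Proof.* We first show that $\alpha^0\mapsto E(\cdot,\alpha^0)$ is continuous for uniform convergence on sets where $M_0$ is bounded. By Lemma 2.1(a) and induction, each $DV^k$ and $\alpha^k$ depends continuously on $\alpha^0$ in this sense. Interpolation with the bound on $[D^2V^k]_{1/4}$ gives the same for $D^2V^k$, and hence for $\tau_k(\cdot,\alpha^0)$. The series converges uniformly on such sets, which proves the claim.

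Thus $\Theta$ depends continuously on $\alpha^0\in\mathbb A_1$, and the sets

$$
\mathcal O_j=\{\alpha^0:\ \nu(\delta)<1/j\text{ for some }\delta>0\}
$$

are open. Their intersection is the set of transversal policies. By Baire's theorem, it remains to show that each is dense.

Fix $\alpha^0$ and a small $\eta>0$, and consider

$$
\alpha^0_\mu=\alpha^0+\frac\eta\mu(\sin\mu x_1,\dots,\sin\mu x_d),\qquad\mu\to\infty.
$$

These policies are within $C\eta$ of $\alpha^0$ in $\mathbb A_1$ and converge to it uniformly. By the claim,

$$
\Theta_\mu=\Theta+\eta\,\mathrm{diag}(\cos\mu x_1,\dots,\cos\mu x_d)+o(1)
$$

uniformly. On a cube of side $2\pi/\mu$, the matrix $\Theta$ equals a constant $B$ up to a uniform $o(1)$. Under normalized Lebesgue measure on this cube, the variables $u_l=\cos\mu x_l$ are independent. Each lies in any given interval of length $2z$ with probability at most $C\sqrt z$.

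The polynomial $\pi(u)=\eta^{-d}\det(B+\eta\,\mathrm{diag}\,u)$ is affine in each variable, and the coefficient of $u_1\cdots u_d$ is one. Every such polynomial satisfies

$$
\mathrm{Prob}(|\pi|\le z^d)\le Cd\sqrt z.
$$

Indeed, write $\pi=u_d\pi_1+\pi_2$. Either $|\pi_1|\le z^{d-1}$, which is handled by induction, or $u_d$ is confined to an interval of length at most $2z$ determined by the other variables.

Covering $Q$ by a grid of such cubes gives $\nu_\mu(\frac12(\eta z)^d)\le C\sqrt z$ for large $\mu$. Choosing $z$ small and then $\mu$ large yields $\alpha^0_\mu\in\mathcal O_j$. ∎

#### 3.3.3 Equidistribution of the policies

From now on, constants may depend on $\alpha^0$. For $s\in\mathbb R^d$, let

$$
\alpha^m_s(x)=F_m(x,\cdot)\circ\cdots\circ F_1(x,\cdot)\big(\alpha^0(x)+s\big).
$$

A small shift $s$ is amplified exponentially at each point. We show that it nevertheless has little effect on spatial averages.

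Put $S_a(x)=\alpha^0(x)-\Psi_m(x,a)$, so that

$$
\alpha^m_s(x)=a\quad\Longleftrightarrow\quad S_a(x)=-s. \tag{9}
$$

By (8) and Lemma 3.3, the matrices $D'S_a$ are uniformly bounded. They have a common nondecreasing modulus of continuity $\varpi$ in $x'$, independent of $m$, $a$ and the remaining variables. If $D\alpha^0$ is Hölder continuous, we may take $\varpi(r)=Cr^\gamma$ for some $\gamma>0$.

**Lemma 3.4.** *There are $c,C>0$ with the following property. Let $\delta,r\in(0,1)$ and $|s|\le c\delta r$. Let $\psi:\mathbb R^n\times A\to[0,1]$ be continuous and $1$-Lipschitz in $x$. Then*
$$
\Big|\int_Q\big(\psi(x,\alpha^m(x))-\psi(x,\alpha^m_s(x))\big)dx\Big|\le\nu(\delta)+C\eta,\qquad \eta=\frac{\varpi(2r)+q^m}{\delta}+m\sqrt r.
$$

*Proof.* We may assume that $\eta$ is small, since the left side is at most one. Freeze the last $n-d$ coordinates and regard $x$ as a point of $\mathbb R^d$.

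*Step 1: distortion.* Let $w(x,a)=|\det D_a\Psi_m(x,a)|$. For $|x-y|\le1$, consider the backward orbits of the same point $a_m=a$ at $x$ and at $y$. Since $[DV^k]_{1/2}\le C$,

$$
|a_{k-1}(x)-a_{k-1}(y)|\le\lambda^{-1}|a_k(x)-a_k(y)|+C|x-y|^{1/2}.
$$

The two orbits therefore stay within $C|x-y|^{1/2}$ of each other. As $\log|\det D_aG|$ is Lipschitz in $(\xi,a)$,

$$
|\log w(x,a)-\log w(y,a)|\le Cm|x-y|^{1/2}. \tag{10}
$$

Differentiating $\Psi_m(y,\alpha_s^m(y))=\alpha^0(y)+s$ also gives

$$
|\det D'\alpha^m_s(y)|=\frac{|\det D'S_a(y)|}{w(y,a)},\qquad a=\alpha^m_s(y). \tag{11}
$$

*Step 2: matching the two policies.* Let $O=\{|\det\Theta|>\delta\}$. For $x\in O$, put $a=\alpha^m(x)$ and $B=D'S_a(x)$. Then $S_a(x)=0$ and $B=\Theta(x)+O(q^m)$. Hence $|\det B|\ge\delta/2$ and $|B^{-1}|\le C/\delta$.

The map $y\mapsto y-B^{-1}(S_a(y)+s)$ is $\frac12$-Lipschitz on the closed ball of radius $2r$ about $x$. In particular, $S_a$ is injective on that ball. If $c$ is small, the map sends the closed ball of radius $r$ into itself. By (9), its fixed point $\Phi(x)$ satisfies

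$$
|\Phi(x)-x|\le r,\qquad \alpha^m_s(\Phi(x))=\alpha^m(x)\quad\text{in }\mathbb R^d.
$$

The implicit function theorem and local uniqueness show that $\Phi$ is $C^1$ on $O$. It is also injective. Indeed, if $\Phi(x)=\Phi(\tilde x)$, then $|x-\tilde x|\le2r$ and $\alpha^m(\tilde x)=a$. Thus $S_a(\tilde x)=0=S_a(x)$, so $\tilde x=x$.

With $y=\Phi(x)$, (10) and (11) give

$$
|\det D\Phi(x)|=\frac{|\det D'S_a(x)|}{|\det D'S_a(y)|}\cdot\frac{w(y,a)}{w(x,a)}\ge1-C\eta.
$$

*Step 3: change of variables.* Let $Q'$ be the corresponding slice of $Q$. The set $\Phi(O\cap Q')$ lies in the $r$-neighborhood of $Q'$. Therefore

$$
\begin{aligned}
\int_{O\cap Q'}\psi(x,\alpha^m(x))\,dx
&\le\int_{O\cap Q'}\psi\big(\Phi(x),\alpha^m_s(\Phi(x))\big)\,|\det D\Phi(x)|\,dx+C\eta\\
&\le\int_{Q'}\psi(y,\alpha^m_s(y))\,dy+C\eta.
\end{aligned}
$$

Integrate over the frozen coordinates. The omitted part of $Q$ has measure at most $\nu(\delta)$, which proves one inequality. Applying it to $1-\psi$ proves the other. ∎

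A *test function* is a bounded continuous function on $Q_T\times A$ that is uniformly Lipschitz in $x$. Put $\rho^m(t,x,\cdot)=P_{\xi_m(t,x)}\cdots P_{\xi_1(t,x)}1$.

**Proposition 3.2.** *If $\alpha^0$ is transversal, there are $\omega_m\to0$ such that, for every test function $\psi$,*
$$
\Big\|\psi(\cdot,\alpha^m)-\int_A\psi\rho^m\,da\Big\|_{\rm w}\le C_\psi\omega_m.
$$
*If $\alpha^0$ is strongly transversal, then $\omega_m$ decays geometrically.*

*Proof.* Normalize $\psi$ as in Lemma 3.4. Choose $s$ at random, with a rescaled smooth bump density supported in $|s|\le c\delta r$. The density of $\alpha^0(x)+s$ on $A$ has Lipschitz constant at most $C(\delta r)^{-d-1}$. By Lemma 3.1(a), the density of $\alpha^m_s(x)$ differs from $\rho^m$ by at most $Cq^m(\delta r)^{-d-1}$.

Averaging Lemma 3.4 over $s$ proves the estimate with

$$
\omega_m=\inf_{\delta,r\in(0,1)}\Big\{\nu(\delta)+\frac{\varpi(2r)}\delta+m\sqrt r+q^m(\delta r)^{-d-1}\Big\}.
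$$

Taking $r=q^{m/(2d+2)}$ shows that $\limsup_m\omega_m\le\nu(\delta)$ for every $\delta$. In the strongly transversal case, fix $\delta$ with $\nu(\delta)=0$. The other three terms then decay geometrically. ∎

#### 3.3.4 Value-function error

**Proposition 3.3.** *If $\alpha^0$ is transversal, then $\|V^m-\bar V\|_1+\|\rho^m-\bar\rho\|_0\to0$. The convergence is geometric if $\alpha^0$ is strongly transversal.*

*Proof.* Set

$$
e_m=\max_i\|V^{i,m}-\bar V^i\|_{1,\beta},\qquad \sigma_m=\sum_{k=1}^mq^{m-k}e_k.
$$

Lemma 3.1(c) holds pointwise in $(t,x)$. It therefore gives

$$
\|\rho^m-\bar\rho\|_{0,\beta}\le C(q^m+\sigma_m), \tag{12}
$$

with $C$ independent of $\beta$.

The function $\psi(t,x,a)=H^i(t,x,D\bar V^i(t,x),a)$ is a test function. We have $V^{i,m}-\bar V^i=\mathcal R(I_1+I_2+I_3)$, where

$$
\begin{aligned}
I_1&=H^i(\cdot,DV^{i,m},\alpha^{m-1})-\psi(\cdot,\alpha^{m-1}),\\
I_2&=\psi(\cdot,\alpha^{m-1})-\int_A\psi\rho^{m-1}da,\\
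I_3&=\int_A\psi\,(\rho^{m-1}-\bar\rho)\,da.
\end{aligned}
$$

Apply Lemma 2.1(a) to $I_1$ and $I_3$, using (12) for the latter. Apply Lemma 2.1(c) and Proposition 3.2 to $I_2$. For $m\ge2$, this yields

$$
e_m\le C\beta^{-1/2}(e_m+\sigma_{m-1})+C\zeta_m,\qquad \zeta_m=q^m+\omega_{m-1}^{1/(2n+2)}.
$$

Since $\sigma_m=q\sigma_{m-1}+e_m$, we obtain

$$
(1-C\beta^{-1/2})\sigma_m\le q\sigma_{m-1}+C\zeta_m.
$$

Fix $\beta$ so large that $1-C\beta^{-1/2}>q$. Then $\sigma_m\to0$, geometrically if $\zeta_m$ does. The result follows from (12) and the equivalence of weighted and unweighted norms. ∎

#### 3.3.5 Main theorem

**Theorem 3.1.** *Let Assumption (E) hold, and let $\alpha^0$ belong to the dense $G_\delta$ set of transversal policies in $\mathbb A_1$. There are $c>0$ and $\varepsilon_m\to0$ such that the following hold for every player $i$.*

*(i) The values and FBSDE iterates converge to those of the averaged Nash system:*
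$$
\|V^{i,m}-\bar V^i\|_1+\|X^{i,m}-\bar X^i\|_{\mathbb S^2}+\|Y^{i,m}-\bar Y^i\|_{\mathbb S^2}+\|Z^{i,m}-\bar Z^i\|_{\mathbb H^2}\le\varepsilon_m.
$$

*(ii) The policies equidistribute. For every test function $\psi$,*
$$
\Big\|\psi(\cdot,\alpha^m)-\int_A\psi\bar\rho\,da\Big\|_{\rm w}\le C_\psi\varepsilon_m.
$$

*(iii) The regret does not vanish. For all $(t,x)\in Q_T$,*
$$
J^i(t,x,\alpha^m)-\inf_{\tilde\alpha^i}J^i\big(t,x,[\tilde\alpha^i,\alpha^{-i,m}]\big)\ge c(T-t)-\varepsilon_m.
$$

*If $\alpha^0$ is strongly transversal, then $\varepsilon_m\le CK^m$ for some $K\in(0,1)$.*

*Proof.* Below, $\varepsilon_m$ denotes a sequence tending to zero, geometrically in the strongly transversal case. It is enlarged finitely many times. Propositions 3.2 and 3.3 give (ii) and the bound on the first term in (i).

The drift of $X^{i,m}$ differs uniformly from $\psi^i(\cdot,\alpha^{m-1})$ by at most $C\|V^m-\bar V\|_1$. Put $\varphi_m=\psi^i(\cdot,\alpha^{m-1})-\bar b^i$. By (ii), Lemma 2.1(c) and (1),

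$$
\Big\|\int_0^\cdot\varphi_m(s,X^{i,m}_s)\,ds\Big\|_{\mathbb S^2}\le\varepsilon_m.
$$

Thus $X^{i,m}$ solves the equation of $\bar X^i$ up to an additive error of size $\varepsilon_m$ in $\mathbb S^2$. Since $\bar b^i$ and $\Sigma$ are Lipschitz in $x$, the inequalities of Doob and Gronwall bound $X^{i,m}-\bar X^i$. The estimates for $Y$ and $Z$ follow because $\bar V^i$ and $\Sigma^\top D\bar V^i$ are Lipschitz in $x$. This proves (i).

For (iii), consider the nonnegative test function

$$
r^i(t,x,a)=(h^i-H^i)(t,x,D\bar V^i(t,x),a).
$$

The Hessian bound in (E) and the boundedness of third derivatives give $r^i\ge c\,\mathrm{dist}(a^i,\kappa^i)^2$ in a neighborhood of $\kappa^i$ of fixed radius. By Lemma 3.1(b), $\bar\rho$ is bounded away from zero. After decreasing $c$, we therefore have $\int r^i\bar\rho\,da\ge c$ on $Q_T$.

The infimum in (iii) equals $V^{i,m+1}(t,x)$. By (3) and (i), the regret differs by at most $\varepsilon_m$ from

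$$
\mathbb E\int_t^Tr^i(s,X_s,\alpha^m(s,X_s))\,ds,
$$

where $X$ is the state under $\alpha^m$. By (ii), Lemma 2.1(c) and (1), replacing the integrand by $\int r^i\bar\rho\,da$ changes this expression by at most $\varepsilon_m$. This proves (iii). ∎

**Remark 3.1.** The increments of $(X,Y,Z)$ tend to zero, and all transversal initial policies give the same limit. The failure is therefore not detected by monitoring these increments, or by comparing the limits of generic restarts. It is detected by evaluating the regret.

## 4 Games with a prescribed limit

We now show that the theorem applies to open sets of games with a unique equilibrium, starting from the zero policy used in [1].

**Theorem 4.1.** *Let $2\le N\le n$ and $A^i=\mathbb T$. Fix any $T$, $\Sigma$ and $b$ as in Section 2. Let $U,V:Q_T\to\mathbb R^N$ be smooth with $U(T)=V(T)=g$, and let $\varepsilon>0$. There are smooth running costs $f$ such that every smooth game with diffusion $\Sigma$ and data sufficiently close to $(b,f,g)$ in $C^3$ has the following properties.*

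1. *It has a unique Nash equilibrium, whose value $V^*$ satisfies $\|V^*-V\|_1\le\varepsilon$.*
2. *Assumption (E) holds, and the zero policy is strongly transversal.*
3. *Fictitious play from the zero policy converges geometrically in the sense of Theorem 3.1, and $\|\bar V-U\|_1\le\varepsilon$.*

*Proof.* Define

$$
Lv=(2v_N,v_1,\dots,v_{N-1}),\qquad \theta=a+x',\qquad f_0^i=1-\cos\big(\theta_i-(L\theta)_i\big).
$$

The matrix $L$ has zero diagonal and $\det(I-L)=-1$. It multiplies the norm $|v|=(\sum_i2^{2(i-1)/N}v_i^2)^{1/2}$ by $2^{1/N}$. The pointwise best response for $f_0$ is $\kappa_0(x,a)=L(a+x')-x'$.

We first study all smooth games $(b,\mu f_0+\ell,g)$ with $(b,\ell,g)$ in a fixed bounded subset of $C^3$, as $\mu\to\infty$. Every estimate is uniform on that subset.

*Step 1: expansion.* Since $\min_{a^i}f_0^i=0$, we have $h_0\le\|\ell\|_0$. Thus $R$ can be chosen independently of $\mu$.

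For $|p|\le R$, any minimizer $\kappa_0^i+e^i$ of $h^i$ satisfies $\mu(1-\cos e^i)\le C$. For large $\mu$, it therefore lies in an interval on which $\partial_{a^i}^2h^i\ge\mu/2$, and it is unique. It solves

$$
\sin e^i=-\mu^{-1}\,\partial_{a^i}\big(\langle b,p\rangle+\ell^i\big)\big(t,x,[\kappa_0^i+e^i,a^{-i}]\big).
$$

Consequently $\kappa=\kappa_0+e$ with $\|e\|_{C^2}=O(\mu^{-1})$. Assumption (E) holds for large $\mu$, with any fixed $\lambda\in(1,2^{1/N})$. Moreover,

$$
H^i=\big(\langle b,p\rangle+\ell^i\big)\big(t,x,[\kappa_0^i,a^{-i}]\big)+O(\mu^{-1})\quad\text{in }C^1. \tag{13}
$$

Finally, $\Delta_0=O(\mu^{-1})$, so Lemma 3.1(b) gives $\rho_\xi=1+O(\mu^{-1})$.

*Step 2: uniqueness of equilibrium.* The equation $a=\kappa_\xi(a)$ reads $(I-L)\theta=e$ in $\mathbb T^N$. Since $I-L$ is an automorphism of the torus, this is equivalent to $\theta=(I-L)^{-1}e$. The right side is a contraction in $\theta$ for large $\mu$. Hence there is a unique fixed point

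$$
a^*(\xi)=-x'+O(\mu^{-1}),
$$

and it is Lipschitz in $\xi$.

Let $V^*$ solve (5) with $\mathcal H^i(\xi)=H^i(t,x,p^i,a^*(\xi))$. By (3), the policy $a^*(\cdot,DV^*)$ is a Nash equilibrium.

Conversely, let $\alpha$ be an equilibrium, and let $u^i$ solve (2) against it. The integrand in (3) is continuous and nonnegative, and its expected integral vanishes from every starting point. It is therefore zero. Thus $\alpha=a^*(\cdot,Du)$, and uniqueness for (5) gives $u=V^*$.

*Step 3: transversality.* Take $\alpha^0=0$. By (13), the constants in Lemma 3.2 are independent of $\mu$, so $\|D^2V^k\|_0\le Ck$. The inverse of $\kappa_0$ is $a\mapsto L^{-1}(a+x')-x'$. It follows that

$$
D_aG_k=L^{-1}+O(\mu^{-1}),\qquad D'G_k=L^{-1}-I+O(k\mu^{-1}).
$$

Hence $\tau_k=L^{-(k-1)}(L^{-1}-I)+O(k\lambda^{-k}\mu^{-1})$. Summation gives $E=-I+O(\mu^{-1})$, and so $\Theta=I+O(\mu^{-1})$. The zero policy is strongly transversal for large $\mu$.

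*Step 4: choice of costs.* For the prescribed drift, put

$$
b_*(t,x)=b(t,x,-x'),\qquad b_\circ^i(t,x)=\int_Ab\big(t,x,[\kappa_0^i,a^{-i}]\big)\,da,
$$
$$
v^i=-(\partial_t+\mathcal L)V^i-\langle b_*,DV^i\rangle,\qquad u^i=-(\partial_t+\mathcal L)U^i-\langle b_\circ^i,DU^i\rangle.
$$

For each $i$, choose $j\ne i$ and set

$$
\ell^i=u^i+(v^i-u^i)\cos\theta_j,\qquad f=\mu f_0+\ell.
$$

Consider any smooth game within $\mu^{-1}$ of $(b,f,g)$ in $C^3$. Steps 1–3 apply to it. By (13), its Nash and averaged Hamiltonians on $\Xi$ are, respectively,

$$
\langle b_*,p^i\rangle+v^i+O(\mu^{-1})\qquad\text{and}\qquad\langle b_\circ^i,p^i\rangle+u^i+O(\mu^{-1}).
$$

Without the error terms, and with terminal data $g$, the corresponding linear equations have solutions $V$ and $U$. Lemma 2.1(a) gives

$$
\|V^*-V\|_1+\|\bar V-U\|_1\le C\mu^{-1}.
$$

Choose $\mu$ large and apply Theorem 3.1. ∎

**Remark 4.1 (Convex action sets).** Convergence with nonvanishing regret also occurs for convex action sets and strongly convex costs. Let player $i$ choose $z^i$ in the closed unit disc of $\mathbb C$, with drift $\sum_iB^iz^i$ for fixed real $n\times2$ matrices $B^i$. Put $j=i-1$ cyclically, $l_1=2$, and $l_i=1$ otherwise. Take the costs

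$$
\tfrac12|z^i|^2+\mu\big(1-\mathrm{Re}(\overline{z^i}\,\chi^i)\big),\qquad \chi^i=e^{-\mathrm ix_i}\big(e^{\mathrm ix_j}z^j\big)^{l_i}.
$$

The pointwise best response is the projection of $\mu\chi^i-(B^i)^\top p$ onto the disc. It lies on the unit circle when $|z^j|=1$, $|p|\le R$ and $\mu$ is large. The iteration started from $z^i\equiv1$ is therefore that of the circle game above with $\ell^i=\frac12$, and the conclusions of Theorem 3.1 hold with a geometric rate. We do not claim uniqueness of equilibrium in this enlarged game.

## Appendix A: Proof of the parabolic estimates

For smooth uniformly elliptic coefficients, the fundamental solution satisfies

$$
|D_x^kD_y^l\Gamma(t,x;s,y)|\le Cr^{-(n+k+l)/2}e^{-c|x-y|^2/r},\qquad r=s-t,\quad k\le3,\ l\le1.
$$

Its potential $\mathcal R\varphi$ is a classical solution when $\varphi$ is bounded, continuous and uniformly Hölder in $x$; see [3, Chapters 1 and 9]. Write $\Gamma_{t,s}\varphi=\int\Gamma(t,\cdot\,;s,y)\varphi(s,y)\,dy$.

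*(a)* We have $|D^k\Gamma_{t,s}\varphi|\le Cr^{-k/2}\sup|\varphi(s,\cdot)|$. The first estimate follows from $\int_0^\infty(1+r^{-1/2})e^{-\beta r}dr\le C\beta^{-1/2}$. Interpolation gives $[D\Gamma_{t,s}\varphi]_{1/2}\le Cr^{-3/4}\|\varphi\|_0$, and integration gives the second.

*(b)* Since $\int D_x^k\Gamma\,dy=0$ for $k\ge1$, we may subtract $\varphi(s,x)$ to obtain

$$
|D^k\Gamma_{t,s}\varphi|\le Cr^{-k/2}\min(1,Mr^{1/4}),\qquad k=2,3.
$$

For $k=2$, the integral over $r\in(0,T)$ is at most $C\log M$. Interpolation gives $[D^2\Gamma_{t,s}\varphi]_{1/4}\le CMr^{-7/8}$, which is integrable.

*(c)* We may assume $\varphi\ne0$. Tile $\mathbb R^n$ by cubes of side $z=\|\varphi\|_{\rm w}^{1/(n+1)}\le1$. For $r\ge z^2$, replace the kernel on each cube by its value at the center. This gives, for $k\le1$,

$$
|D^k\Gamma_{t,s}\varphi|\le Cr^{-k/2}\big(zr^{-1/2}+z^{-n}\|\varphi\|_{\rm w}\big)\le Czr^{-(k+1)/2}.
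$$

Together with the bound $Cr^{-k/2}$, this yields $|D^k\Gamma_{t,s}\varphi|\le Cz^{1/2}r^{-k/2-1/4}$ for all $r\le T$. Integrating in $r$ proves the claim. ∎

## Appendix B: Proof of the transfer-operator estimates

For (a), we follow the coupling argument of Ott, Stenlund and Young [8]. There is an integer matrix $L$, independent of $\xi$, with $F_\xi(a+2\pi k)=F_\xi(a)+2\pi Lk$ for $k\in\mathbb Z^d$. Then

$$
P_\xi u(a)=\sum_{k\in\mathbb Z^d/L\mathbb Z^d}\big(u\circ G_\xi\cdot|\det D_aG_\xi|\big)(a+2\pi k). \tag{14}
$$

Let $\mathcal C_\Delta$ be the set of positive probability densities with $\mathrm{Lip}(\log u)\le\Delta$. By (14), $P_\xi\mathcal C_\Delta\subset\mathcal C_{\Delta/\lambda+\Delta_0}$. Put $\Delta_1=\Delta_0\lambda/(\lambda-1)$ and $\Delta=\Delta_1+1$. Both $\mathcal C_{\Delta_1}$ and $\mathcal C_\Delta$ are invariant.

*(a)* There is $\eta>0$ such that $2\eta\le u\le\eta^{-1}$ for all $u\in\mathcal C_\Delta$. Hence $(u-\eta)/(1-\eta)\in\mathcal C_{2\Delta}$. For some fixed $j$, any product of $j$ transfer operators maps $\mathcal C_{2\Delta}$ into $\mathcal C_\Delta$. Such a product therefore maps a difference of two elements of $\mathcal C_\Delta$ to $1-\eta$ times another such difference. These differences thus decay geometrically in the supremum norm.

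If $u\neq0$ is Lipschitz with mean zero, then $1+cu/\mathrm{Lip}(u)\in\mathcal C_\Delta$ for a fixed small $c$. Comparing it with $1$ proves (a). We may increase $q$ so that $q>\lambda^{-1}$.

*(b)* By (a), $P_\xi^m1$ converges uniformly to an invariant density $\rho_\xi\in\mathcal C_{\Delta_1}$. It is unique because $P_\xi$ does not increase the $L^1$ norm and Lipschitz functions are dense in $L^1$.

*(c)* By the chain rule, the derivatives of orders one to three of the iterate $G_\xi^j$ are $O(\lambda^{-j})$. Thus

$$
\log|\det D_aG_\xi^m|=\sum_{j<m}\log|\det D_aG_\xi|\circ G_\xi^j
$$

has uniformly bounded derivatives of these orders. Formula (14) for the $m$-th iterate then gives $\|P_\xi^m1\|_{C^3}\le C$, so $\|\rho_\xi\|_{C^2}\le C$. Differentiating (14) in the parameter yields

$$
\mathrm{Lip}\big((P_{\xi'}-P_\xi)\rho_\xi\big)\le C|\xi'-\xi|.
$$

Now apply (a) to each term of

$$
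P_{\xi_m}\cdots P_{\xi_1}1-\rho_\xi=P_{\xi_m}\cdots P_{\xi_1}(1-\rho_\xi)+\sum_{k=1}^mP_{\xi_m}\cdots P_{\xi_{k+1}}(P_{\xi_k}-P_\xi)\rho_\xi.
$$

This proves the estimate in (c). Taking all $\xi_k=\xi'$ and letting $m\to\infty$ gives the Lipschitz dependence. ∎
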